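# Sharing Learning Rates Across Layers: A Subset-Sum Law for Optimal Schedules in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest test loss that any learning-rate schedule can reach when some layers of a linear network must use equal rates. We take the orthogonal teacher–student model of Pang et al. (2026), extend it to every depth, and divide the layers into groups that each share a rate. The answer depends on the arithmetic of the group sizes. If some group is a single layer, one gradient step gives zero loss. Otherwise, if two disjoint unions of groups differ in size by exactly one, the optimal loss decays doubly exponentially, and five steps make it vanish as the width grows. In all remaining cases, including equal rates for all layers, accuracy $\epsilon$ requires $\Omega(\log(1/\epsilon))$ steps, and this order is attained in wide networks. Thus groups of two and three layers can be trained in a bounded number of steps at large width, while groups of two and five cannot. For methods that may recombine past gradients, the criterion becomes coprimality of the group sizes.

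## 1. Introduction

Training a deep network involves choosing both a learning-rate schedule and the layers that follow it. A single global rate is common, as are separate rates for layers or blocks (You et al., 2017; Howard & Ruder, 2018; Wang et al., 2025). It is natural to ask what is lost when layers share a rate, and whether a better schedule can recover it.

Pang et al. (2026) give a precise case in favor of sharing. They train a two-layer linear network of width $h$ from random orthogonal weights, with constant rates satisfying $\eta_1+\eta_2=2h^\alpha$. Using a surrogate loss, they show that equal rates are not locally optimal after one step. After two steps they are, provided that $1<\alpha\le3/2$ and $h$ is large. Their experiments indicate a similar preference at larger depths and longer horizons.

That analysis restricts the number of steps, the size of the rates, and their variation in time. In this paper we remove all three restrictions and determine how well shared rates can perform under exact gradient descent (GD). Our contributions are the following.

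- **A lower bound for every schedule.** With equal rates at depth $L$, the expected test loss after $T$ steps is at least $(1-1/h)/(2(2L-1)^T+1)$. Exponential decay is achievable in wide networks.
- **A complete list of the groupings subject to this bound.** It holds exactly when no two disjoint unions of groups differ in size by one.
- **A construction for all other groupings.** Explicit nonnegative rates give doubly exponential decay. This order is optimal unless some layer has a rate of its own.
- **The corresponding law for methods with memory.** When past gradients can be recombined, the bound holds exactly when the group sizes have a common divisor greater than one.

Although the model is linear and has a flat target spectrum, it shows that sharing a rate can impose a cost that no tuning removes.

## 2. Related Work

### 2.1 Layer-wise Learning Rates and Layer Balance

Du et al. (2018) show that gradient flow conserves the imbalance between adjacent layers. Kunin et al. (2024), Xu & Ziyin (2025) and Dominé et al. (2025) solve two-layer flows with unequal rates or scales. Vysyaraju et al. (2026) examine grouped rates empirically. The closest work to ours is Pang et al. (2026), whose model and question we adopt. We optimize over all discrete schedules, and we know of no earlier convergence criterion involving subset sums of group sizes.

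### 2.2 Convergence Barriers in Linear Networks

Saxe et al. (2014) decouple linear networks into scalar modes, and Hu et al. (2020) prove linear convergence for sufficiently overparameterized orthogonal networks. Bartlett et al. (2018) use commuting iterates, as we do, and show that identity initialization can fail on a symmetric target with a negative eigenvalue. Arora et al. (2019) give a balanced initialization that fails at every learning rate. Shamir (2019) proves slow convergence for scalar networks, and Wu et al. (2019) obtain global convergence by initializing one layer differently.

In the random orthogonal model, a negative real eigenvalue affects at most one of the $h$ modes and forces a loss of only order $1/h$. Our barrier concerns the complex modes and does not vanish with the width.

Several of our tools are classical. These include polynomial-degree bounds for first-order methods (Nemirovski & Yudin, 1983), topological obstructions to algorithms (Smale, 1987), and the Newton–Schulz iteration (Higham, 2008). Our construction cancels a leading term to expose a small perturbation, an idea familiar from approximate algebraic algorithms (Bini et al., 1979).

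## 3. Preliminaries and Setup

**Notation.** Let $\mathbb T$ be the complex unit circle and $\lambda$ its uniform probability measure. All Laurent polynomials $q(z)=\sum_k q_kz^k$ have real coefficients. We write $\|q\|=\sum_k|q_k|$ and $q^*(z)=q(1/z)$, so that $q^*=\bar q$ on $\mathbb T$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the depth.

**Network.** For depth $L\ge2$ and width $h\ge2$, the student is
$$f(x)=h^{-1}x^\top W_1\cdots W_L .$$
The initial weights are independent Haar orthogonal $h\times h$ matrices. At $L=2$ this is the two-layer model of Pang et al. (2026).

**Dataset.** The inputs $X\in\mathbb R^{h\times h}$ satisfy $X^\top X=hI$. The labels are $Y=XM$, where $\sqrt h\,M$ is Haar orthogonal and independent of the weights. The training loss is $\hat{\mathcal L}=\frac1{2h}\|Y-f(X)\|_F^2$. The test loss on standard Gaussian inputs is
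$$\mathcal L=\|h^{-1}W_1\cdots W_L-M\|_F^2=2\hat{\mathcal L}.$$

**Training procedure.** The layers are partitioned into $m$ groups of sizes $n_1,\dots,n_m$. A group need not consist of consecutive layers. Each layer $\ell$ in group $j$ is updated by
$$W_\ell^{t+1}=W_\ell^t-\eta_j^t\,\nabla_{W_\ell}\hat{\mathcal L}(W^t).$$
Write $\mathcal L_T$ for the test loss after $T$ steps, and set
$$\mathcal L_T^*(h)=\inf_{(\eta_j^t)\in\mathbb R^{mT}}\mathbb E\,\mathcal L_T .$$

**Definition 3.1 (Unit gap).** A grouping has a *unit gap* if $\sum_j\varepsilon_jn_j=1$ for some $\varepsilon\in\{-1,0,1\}^m$.

## 4. Overview of Main Results: Sharing Learning Rates Across Layers

**Training moves a curve.** The network is described exactly by a closed curve $p_t:\mathbb T\to\mathbb C$. It starts as a small circle around the origin, and the test loss measures its mean squared distance from the point $1$.

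**Half-turns are hard to remove.** Consider an arc that runs from one real half-axis to the other inside a half-plane. In one step, each layer changes the angle swept by this arc by $0$ or $\pm\pi$, and layers in the same group make the same change. The half-turn can therefore be cancelled only if the grouping has a unit gap. Otherwise the curve always meets $(-\infty,0]$, and a degree bound converts this into a loss bound.

**A unit gap suffices.** Given sets of $n$ and $n+1$ layers, we make the first set add $n$ turns while the second removes $n+1$. The curve then collapses almost to a point.

**Key takeaway.** The optimal order of convergence is determined by the subset sums of the group sizes. The positions of the grouped layers play no role.

## 5. Main Results

### 5.1 Exact Dynamics

Put $\sigma=h^{-1/2}$, $\gamma_j^t=\eta_j^t/h$ and $D_t=(2L-1)^t$. Starting from $a_j^0=1$, define Laurent polynomials by
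$$p_t=\sigma z\prod_j(a_j^t)^{n_j},\qquad G_j^t=(1-p_t)(p_t/a_j^t)^*,\qquad a_j^{t+1}=a_j^t+\gamma_j^tG_j^t. \tag{1}$$
Here $p_t/a_j^t$ is the product with one factor $a_j^t$ omitted.

**Proposition 5.1.** Let $U=W_1^0\cdots W_L^0(\sqrt h\,M)^\top$, which is Haar orthogonal.

(a) $\mathcal L_t=h^{-1}\|I-p_t(U)\|_F^2$.

(b) For a deterministic schedule,
$$\mathbb E\,\mathcal L_t=\Big(1-\frac1h\Big)\int|1-p_t|^2\,d\lambda+\frac{|1-p_t(1)|^2+|1-p_t(-1)|^2}{2h}.$$

(c) The exponents of $a_j^t$, $p_t$, $p_t/a_j^t$ and $G_j^{t-1}$ lie in $[-D_t,D_t]$.

(d) $a_j^t(1/\sigma)=p_t(1/\sigma)=1$.

The proof is in Appendix B. Replacing the factor $1-p_t$ in (1) by $1$ gives the surrogate of Pang et al. (2026).

We often drop the time index and mark the next iterate with a prime. At points of $\mathbb T$ where $p\ne0$, the update is $a_j'=a_j\mu_j$, with
$$\mu_j=1+\gamma_j\frac{|p|^2}{|a_j|^2}\Big(\frac1p-1\Big). \tag{2}$$

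### 5.2 Relationship between Test Loss and Group Sizes

**Lemma 5.2.** If the grouping has no unit gap, then for every real schedule and every $t$ there is a point $z\in\mathbb T$ with $p_t(z)\in(-\infty,0]$.

The next theorem quantifies this obstruction and shows that a unit gap removes it.

**Theorem 5.3.** Every grouping falls under exactly one of the following cases.

(i) If some $n_j=1$, then $\mathcal L_T^*(h)=0$ for all $T\ge1$.

(ii) If all $n_j\ge2$ and there is a unit gap, then for all $T\ge5$ and $h\ge2$,
$$h^{-C^T}\le\mathcal L_T^*(h)\le C\,h^{-(L-1)^{T-5}}.$$

(iii) If there is no unit gap, then for all $T\ge1$ and $h\ge2$,
$$\mathcal L_T^*(h)\ge\frac{1-1/h}{2(2L-1)^T+1}.$$
Moreover, $\limsup_{h\to\infty}\mathcal L_T^*(h)\le Ce^{-cT}$.

The upper bounds in (i) and (ii) use nonnegative rates and hold for every orthogonal initialization and target.

We prove Lemma 5.2 and part (iii) in Appendix C, and parts (i) and (ii) in Appendix D. Part (i) is elementary, because training one layer alone is a perfectly conditioned least-squares problem.

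**Number of steps.** At fixed width, the three cases need $1$, $\Theta(\log\log(1/\epsilon))$ and $\Omega(\log(1/\epsilon))$ steps to reach loss $\epsilon$. If instead the width is sufficiently large in terms of $\epsilon$, they need $1$, at most $5$, and $\Theta(\log(1/\epsilon))$ steps.

**The two-layer case.** Equal rates at depth two fall under case (iii). No rescaling or scheduling takes their expected loss below $(1-1/h)/(2\cdot3^T+1)$. The unequal rates $(h^2,0)$ give zero loss at every horizon. The preference for balance found by Pang et al. therefore cannot extend to unrestricted rates.

The barrier persists when the rates are chosen after seeing the instance.

**Corollary 5.4.** Suppose that there is no unit gap. With probability at least $1-14D_T^{3/2}/h$, all real schedules simultaneously satisfy $\mathcal L_T\ge1/(4D_T+2)$.

This covers exact line search and norm-based schedulers for up to $c\log h$ steps.

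### 5.3 Methods with Memory

A *method with memory* updates each layer $\ell$ in group $j$ by
$$W_\ell^{t+1}=\alpha_j^tW_\ell^0+\sum_{s\le t}\beta_j^{t,s}\,\nabla_{W_\ell}\hat{\mathcal L}(W^s),$$
with arbitrary real coefficients. Heavy-ball momentum and weight decay are examples.

**Theorem 5.5.** If $\gcd(n_1,\dots,n_m)>1$, the lower bounds of Theorem 5.3(iii) and Corollary 5.4 hold for all methods with memory. If the gcd is $1$, some method with memory reaches zero loss on every instance, in a number of steps that depends only on $L$.

The proof is in Appendix E.

## 6. Examples

**Small groupings.** Theorems 5.3 and 5.5 give the following table.

| Group sizes | Unit gap | GD steps to loss $\epsilon$ at large width | Zero loss reachable with memory |
|---|---|---|---|
| $(1,1)$ | $1$ | $1$ | yes |
| $(L)$ | none | $\Theta(\log(1/\epsilon))$ | no |
| $(2,3)$ | $3-2$ | at most $4$ | yes |
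| $(2,4)$ | none | $\Theta(\log(1/\epsilon))$ | no |
| $(2,5)$ | none | $\Theta(\log(1/\epsilon))$ | yes |
| $(3,5,7)$ | $3+5-7$ | at most $5$ | yes |

**Five layers.** For the grouping $(2,3)$, the schedule in Appendix D.1 reaches loss $O(h^{-4})$ in four steps. The same network with equal rates needs $\Omega(\log h)$ steps to match it.

## 7. Discussion

**The barrier comes from the update rule.** For the grouping $(2,5)$, the choice $a_1=(\sigma z)^2$ and $a_2=(\sigma z)^{-1}$ gives $p=1$. An exact solution that respects the grouping therefore exists, and a method with memory finds it. Plain GD cannot approach it uniformly on $\mathbb T$ under any schedule.

**Choosing two groups.** Two groups have a unit gap exactly when one is a single layer or their sizes differ by one. Splitting a network of depth at least three as evenly as possible thus removes the barrier at odd depth and leaves it in place at even depth.

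## 8. Conclusion

We classified all ways of sharing learning rates in orthogonally initialized linear networks by the best order of convergence they permit. Equal rates lie in the slowest class at every depth. GD leaves that class exactly when the group sizes have a unit gap, and methods with memory leave it exactly when their gcd is one.

## References

- Arora, S., Cohen, N., Golowich, N., Hu, W. (2019). A convergence analysis of gradient descent for deep linear neural networks. arXiv:1810.02281.
- Bartlett, P., Helmbold, D., Long, P. (2018). Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. arXiv:1802.06093.
- Bini, D., Capovani, M., Romani, F., Lotti, G. (1979). $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Inform. Process. Lett.* 8.
- Diaconis, P., Evans, S. (2001). Linear functionals of eigenvalues of random matrices. *Trans. AMS* 353.
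- Diaconis, P., Shahshahani, M. (1994). On the eigenvalues of random matrices. *J. Appl. Probab.* 31A.
- Dominé, C., et al. (2025). From lazy to rich: exact learning dynamics in deep linear networks. arXiv:2409.14623.
- Du, S., Hu, W., Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Higham, N. (2008). *Functions of Matrices*. SIAM.
- Howard, J., Ruder, S. (2018). Universal language model fine-tuning for text classification. arXiv:1801.06146.
- Hu, W., Xiao, L., Pennington, J. (2020). Provable benefit of orthogonal initialization in optimizing deep linear networks. arXiv:2001.05992.
- Katz, N., Sarnak, P. (1999). *Random Matrices, Frobenius Eigenvalues, and Monodromy*. AMS.
- Kunin, D., et al. (2024). Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*.
- Mahler, K. (1960). An application of Jensen's formula to polynomials. *Mathematika* 7.
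- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pang, T., Kothapalli, V., Deng, S., Wang, H., Zhou, D., Yang, Y. (2026). Balancing learning rates across layers: exact two-step dynamics and optimal scaling in linear neural networks. arXiv:2606.00340.
- Saxe, A., McClelland, J., Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. arXiv:1312.6120.
- Shamir, O. (2019). Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. arXiv:1809.08587.
- Smale, S. (1987). On the topology of algorithms, I. *J. Complexity* 3.
- Vysyaraju, C., Duvvuri, R., Timofte, R., Ignatov, D. (2026). Layerwise learning-rate scaling in vision networks. arXiv:2611.21696.
- Wang, J., et al. (2025). The sharpness disparity principle in transformers for accelerating language model pre-training. arXiv:2502.19002.
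- Wu, L., Wang, Q., Ma, C. (2019). Global convergence of gradient descent for deep linear residual networks. arXiv:1911.00645.
- Xu, Y., Ziyin, L. (2025). Three mechanisms of feature learning in a linear network. arXiv:2401.07085.
- You, Y., Gitman, I., Ginsburg, B. (2017). Large batch training of convolutional networks. arXiv:1708.03888.

# Appendix

## A. Limitations

The results concern square layers, whitened noiseless data and an orthogonal target. The constructions use precisely tuned rates, some far above $h^{3/2}$. They show what is possible and are not practical recommendations. For $L\ge3$, the upper bound in Theorem 5.3(iii) uses some negative rates. The upper and lower bounds match in the order of the step count, but not in its constant. We report no numerical experiments.

## B. Exact Dynamics

**Proof of Proposition 5.1.** (a) Let $Q_\ell=W_1^0\cdots W_\ell^0$, with $Q_0=I$, and set $V_\ell=Q_{\ell-1}W_\ell Q_\ell^\top$. This change of variables is an isometry on each layer, so it commutes with GD. We have $V_\ell^0=I$ and
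$$\hat{\mathcal L}=\frac1{2h}\|P-I\|_F^2,\qquad P=\sigma V_1\cdots V_LU.$$
The negative gradient in $V_\ell$ is
$$\frac\sigma h(V_1\cdots V_{\ell-1})^\top(I-P)(V_{\ell+1}\cdots V_LU)^\top .$$
Laurent polynomials in $U$ commute, and $q(U)^\top=q^*(U)$. By induction, $V_\ell^t=a_j^t(U)$ for every layer $\ell$ in group $j$. This proves (a).

(b) We use the standard one-point densities of the eigenangles in $(0,\pi)$, relative to $d\theta/\pi$ (Katz & Sarnak, 1999, §5.2). On the components of determinant $+1$ and $-1$, respectively, they are
$$\begin{aligned}
h=2N:&\quad 1+\sum_{k=1}^{N-1}2\cos^2k\theta\quad\text{and}\quad\sum_{k=1}^{N-1}2\sin^2k\theta,\\
h=2N+1:&\quad \sum_{k=0}^{N-1}2\sin^2(k+\tfrac12)\theta\quad\text{and}\quad\sum_{k=0}^{N-1}2\cos^2(k+\tfrac12)\theta .
\end{aligned}$$
Each pair sums to $h-1$. Also, each of $\pm1$ is an eigenvalue with probability $1/2$, and is then almost surely simple. The mean spectral measure is therefore $(1-1/h)\lambda+(\delta_1+\delta_{-1})/(2h)$. Since $U$ is normal, (b) follows from (a).

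(c) Formally put $b_j=z^{1/L}a_j$. Then $p=\sigma\prod_jb_j^{n_j}$ and $b_j'=b_j+\gamma_j(1-p)(p/b_j)^*$. This update has degree $2L-1$ in the $b_i$ and $b_i^*$. Hence the exponents of $b_j^t$ and $z^{1/L}G_j^{t-1}$ have modulus at most $D_t/L$, which implies (c).

(d) Since $p_0(1/\sigma)=1$, induction shows that every $G_j^t$ vanishes at $1/\sigma$. $\square$

## C. Groupings without a Unit Gap

### C.1 The Lower Bound

**Proof of Lemma 5.2.** We show by induction that, on $\mathbb T$, the function $p_t$ either has a zero or takes both a positive and a negative real value. This holds initially because $p_0(\pm1)=\pm\sigma$.

Having no unit gap forces all $n_j\ge2$. If $p(z)=0$ at some $z\in\mathbb T$, then every $p/a_j$ vanishes there, and so $p'(z)=0$. We may thus assume that neither $p$ nor $p'$ has a zero on $\mathbb T$.

The sets on which $p$ is positive real and negative real are nonempty, disjoint and compact. Let $J$ be a shortest arc joining them. In its interior $p$ is not real, so $\arg p$ changes by $\pm\pi$ along $J$. By (2),
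$$\operatorname{Im}\mu_j=-\gamma_j\operatorname{Im}p\,/\,|a_j|^2 .$$
Along $J$, the multiplier $\mu_j$ therefore stays in one closed half-plane, avoids $0$, and has real endpoints. Its argument changes by $\varepsilon_j\pi$ for some $\varepsilon_j\in\{-1,0,1\}$.

The function $p'=p\prod_j\mu_j^{n_j}$ is real at the start of $J$, and its argument changes by
$$\pi\Big(\pm1+\sum_j\varepsilon_jn_j\Big).$$
This is a nonzero multiple of $\pi$, since there is no unit gap. Hence $p'$ takes real values of both signs. $\square$

**Proof of the lower bound in Theorem 5.3(iii).** Put $D=D_T$ and $q=1-p_T$. Lemma 5.2 gives $\|q\|\ge1$. By Parseval's identity and Cauchy–Schwarz,
$$\int|q|^2d\lambda=\sum_kq_k^2\ge\frac{\|q\|^2}{2D+1}. \tag{3}$$
Now apply Proposition 5.1(b). $\square$

**Proof of Corollary 5.4.** For every schedule,
$$\mathcal L_T=\frac1h\sum_{k,l}q_kq_l\operatorname{tr}U^{k-l}\ge\Big(1-\frac2h\sum_{k=1}^{2D}|\operatorname{tr}U^k|\Big)\sum_kq_k^2 .$$
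We may assume $h\ge8D$, since the claim is otherwise vacuous. For $h\ge4k$ we have $\mathbb E(\operatorname{tr}U^k)^2=k+\mathbf 1_{k\text{ even}}$ (Diaconis & Shahshahani, 1994; Diaconis & Evans, 2001). By Markov's inequality, the factor in parentheses is below $1/2$ with probability at most
$$8D\sqrt{2D+1}/h\le14D^{3/2}/h.$$
This event does not depend on the schedule. Outside it, (3) gives the claim. $\square$

### C.2 A Schedule with Exponential Decay

**Proof of the upper bound in Theorem 5.3(iii).** We use equal rates, which every grouping allows. For $z=e^{i\theta}$ with $|\theta|\le\pi$, let $a$ be the common value of the $a_j$. Put $u=e^{i\theta/L}a$, $g=\gamma\sigma$ and $d=L-1$. Then $p=\sigma u^L$ and
$$u'=u+g(1-\sigma u^L)\bar u^{\,d}.$$
We fix the number of steps and let $h\to\infty$. All limits below are uniform in $\theta$ and bounded, so the two atoms in Proposition 5.1(b) contribute nothing in the limit. Two kinds of step are available.

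- For fixed $g$, the update converges to $S_g(u)=u+g\bar u^{\,d}$.
- For $g=\kappa\sigma^{-1/L}$, which we call a *lifting step*, $b=\sigma^{1/L}u'$ converges to $\kappa\bar u^{\,d}$, and $p'=b^L$.

**Depth two.** Apply $S_1$, and then lift with $\kappa=1/2$. In the limit, $b=\cos(\theta/2)$. Further steps with $g=1/2$ converge to the Newton–Schulz map $b'=b(3-b^2)/2$, for which
$$1-b'^2=(1-b^2)^2(4-b^2)/4.$$
After $k$ such steps, $0\le1-p\le|\sin(\theta/2)|^{2^{k+1}}$. The limiting loss is thus $O(2^{-k/2})$.

**Depth at least three.** For $r>0$ we have $S_{gr^{1-d}}(ry)=rS_g(y)$. Up to a positive constant factor in $u$, we can therefore use $2k$ steps to produce $y_k=F^k(e^{i\theta/L})$, where
$$F=(1+d\xi^2)\,S_{\xi+\xi^2}\circ S_{-\xi}$$
and $\xi>0$ is a small constant.

Write $\rho=|y|^{d-1}$ and $\phi=\arg y^L$, so that $\omega:=\bar y^{\,d}/y=\rho e^{-i\phi}$. Then
$$\begin{aligned}
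F(y)/y&=(1+d\xi^2)\big[1-\xi\omega+(\xi+\xi^2)\,\omega\,(1-\xi\bar\omega)^d\big]\\
&=1+\xi^2(\omega+d-d\rho^2)+O(\xi^3).
\end{aligned}$$
The remainder is a real polynomial in $\xi,\omega,\bar\omega$, so its imaginary part is $O(\xi^3|\sin\phi|)$. For $\rho\in[1/2,2]$ and $x=\log\rho$, this gives
$$x'=x+(d-1)\xi^2(\rho\cos\phi+d-d\rho^2)+O(\xi^3),\qquad\phi'=\phi-\beta\sin\phi .$$
The first error bound also holds for first derivatives, and $\beta=L\xi^2(\rho+O(\xi))\in[\xi^2,1]$ for small $\xi$.

Since $d\ge2$, the expression $\rho\cos\phi+d-d\rho^2$ is at least $1$ at $\rho=1/2$ and at most $-4$ at $\rho=2$. Its derivative in $x$ is at most $-1/2$. Hence $0<\partial x'/\partial x\le e^{-\xi^2/4}$ for small $\xi$, and the range $\rho\in[1/2,2]$ is invariant.

By symmetry, take $\phi\in(0,\pi)$. On $[\phi',\phi]$ the sine is at most $2\sin\phi$. The derivative of $\log\tan(\psi/2)$ is $1/\sin\psi$, so
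$$\tan(\phi'/2)\le e^{-\xi^2/2}\tan(\phi/2).$$
Let $x_*$ be the fixed point of the $x$-update at $\phi=0$, and let $c_*>0$ be the corresponding value of $y^L$. Then $|x'-x_*|\le e^{-\xi^2/4}|x-x_*|+C|\phi|$. Iterating both inequalities gives
$$|y_k^L-c_*|\le C\min\big\{1,\;e^{-k\xi^2/4}(1+|\tan(\theta/2)|)\big\}.$$
The square of the right side has integral $O(e^{-k\xi^2/4})$. A final lifting step with a suitable $\kappa$ makes $p$ converge to $(\bar y_k^L/c_*)^d$. The limiting loss after $2k+1$ steps is therefore $O(e^{-k\xi^2/4})$. Padding with zero rates covers every $T$. $\square$

## D. Groupings with a Unit Gap

Call a state *monomial* if every $a_j$ is a monomial. By Proposition 5.1(d), we then have $a_j=(\sigma z)^{k_j}$ and $p=(\sigma z)^w$. Equation (2) becomes
$$a_j'=a_j\,(1-\tau_j+\tau_j/p),\qquad\tau_j=\gamma_j/h^{w-k_j}. \tag{4}$$

### D.1 The Fast Schedules

**Proof of Theorem 5.3(i).** At the first step, take $\tau_j=1$ for a group of size one, which means $\eta_j=h^2$. Set all other rates to zero. Then $p_1=1$ by (4). $\square$

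**Proof of the upper bound in Theorem 5.3(ii).** Let $A$ and $B$ be disjoint unions of groups with $n$ and $n+1$ layers. Since no group is a single layer, $n\ge2$. All estimates below are uniform on $\mathbb T$.

**Stage 1: enlarge the curve.** Take $k$ steps with all $\tau_j=1$, where $k$ is odd. By (4), each step replaces $p$ by $p^{1-L}$. We obtain
$$p=R\zeta,\qquad R=h^{(L-1)^k/2},\qquad\zeta=z^{(1-L)^k}.$$
We will reach loss $O(R^{-2})$ in at most four more steps. We may assume that $R$ exceeds a large constant, since otherwise the zero schedule already achieves this bound. From now on, groups outside $A\cup B$ have rate zero.

**Stage 2: prepare a perturbation.** Say that the state has *profile* $(v_A,v_B)$ if there are constants $\rho_j>0$ and a real $r$, with $|r|=\sigma\prod_j\rho_j^{n_j}\asymp R$, such that
$$p=r\zeta\,(1+O(R^{-1})),\qquad|a_j|=\rho_j\Big(1+\frac{v_j\operatorname{Re}\zeta}{r}+O(R^{-2})\Big).$$
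Here $v_j$ equals $v_A$ on $A$, $v_B$ on $B$, and $0$ elsewhere. Stage 1 ends with profile $(0,0)$.

Put $S=nv_A+(n+1)v_B$. For rates $\gamma_j=\tau_j\rho_j^2/r^2$ with $\tau_j=O(1)$, equation (2) gives
$$\mu_j=1-\tau_j+\frac{\tau_j}{r}\big(\bar\zeta-2(S-v_j)\operatorname{Re}\zeta\big)+O(R^{-2}). \tag{5}$$
Take $\tau_j=s_j/(1+s_j)$, with $s_j=s_A$ on $A$ and $s_j=s_B$ on $B$. The rate is nonnegative when $s_j\ge0$ or $s_j<-1$. With $\Pi=(1+s_A)^n(1+s_B)^{n+1}$, equation (5) shows that the new state has
$$r'=r/\Pi,\qquad v_j'=\frac{v_j+s_j(1-2S+2v_j)}{\Pi}. \tag{6}$$
We use (6) to reach the profile $(-\tfrac12,\tfrac12)$.

*Even $n$.* By the intermediate value theorem, there is an $s>1$ with $(s-1)^n(s+1)^{n+1}=2s$. Take $s_A=-s$ and $s_B=s$. Then $\Pi=2s$, and one step gives the desired profile.

*Odd $n$.* Since $n\ge3$, the function $s/(1+s)^n$ takes every positive value on $s<-1$. One step with $s_B=0$ and a suitable $s_A<-1$ therefore gives the profile $(\frac1{2n-2},0)$. There,
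$$1-2S+2v_A=0,\qquad1-2S+2v_B=-\frac1{n-1}.$$
Take a second step with $s_B=1/2$, choosing $s_A<-1$ so that $\Pi=-1/(n-1)$. By (6), the new profile is $(-\frac12,\frac12)$.

**Stage 3: cancel the turns.** Now $S=1/2$, so $S-v_A=1$ and $S-v_B=0$. Take $\tau_j=1$ on $A\cup B$. Equation (5) gives
$$\mu_A=-\frac{\zeta}{r}(1+O(R^{-1})),\qquad\mu_B=\frac{\bar\zeta}{r}(1+O(R^{-1})).$$
After this step,
$$p=r\zeta\Big(-\frac\zeta r\Big)^n\Big(\frac{\bar\zeta}r\Big)^{n+1}(1+O(R^{-1}))=\kappa\,(1+O(R^{-1})),\qquad\kappa=(-1)^nr^{-2n}.$$
Moreover, $|a_j|=(\rho_j/|r|)(1+O(R^{-1}))$ on $A$.

**Stage 4: rescale.** Let $u=(-1)^nr^2$, so that $u^n\kappa=1$. Update only $A$, with
$$\gamma_j=\frac{(u-1)\rho_j^2}{\kappa r^2}>0.$$
Then $\mu_j=1+\gamma_j\bar p(1-p)/|a_j|^2=u(1+O(R^{-1}))$, and hence $p'=1+O(R^{-1})$.

By Proposition 5.1(a), the loss on every instance is $O(h^{-(L-1)^k})$. We used $k+3$ steps for even $n$ and $k+4$ for odd $n$. Taking the largest odd $k\le T-4$ completes the proof. $\square$

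### D.2 Doubly Exponential Decay Is Optimal

Assume that all $n_j\ge2$. Put $D=D_T$ and $\Lambda=3D$. For a Laurent polynomial $q$ with exponents in $[-D,D]$, define
$$N_q(x)=\int\log|q(e^xz)|\,d\lambda(z).$$
This is additive over products, and $N_{q^*}(x)=N_q(-x)$. By Jensen's formula, for $q\neq0$ it is convex and piecewise linear with integer slopes in $[-D,D]$. Its slope increases by one at $\log|\alpha|$ for each nonzero root $\alpha$. Mahler's (1960) inequality gives
$$N_q(x)\le\log\sum_k|q_k|e^{kx}\le N_q(x)+2D\log2. \tag{7}$$
It follows that $N_{q_1\pm q_2}\le\max(N_{q_1},N_{q_2})+\Lambda$ at every $x$. Applying this also to $q_1=(q_1+q_2)-q_2$, and symmetrically to $q_2$, yields
$$|N_{q_1}-N_{q_2}|>\Lambda\quad\Longrightarrow\quad|N_{q_1+q_2}-\max(N_{q_1},N_{q_2})|\le\Lambda. \tag{8}$$

Set $K_0=11LD\Lambda$, $x_0=\log(2/\sigma)$ and $\Phi_t(x)=\min\{N_{p_t}(x),N_{p_t}(-x)\}$. The next lemma shows that a large value of $\Phi_t$ can decrease only slowly.

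**Lemma D.1.** If $t<T$, $x\ge x_0$ and $\Phi_t(x)\ge K_0$, then $\Phi_{t+1}(x)\ge\Phi_t(x)-K_0$.

**Proof of Lemma D.1.** We first show that $p=p_t$ has a root in $e^{-x}<|z|<e^x$. Suppose it does not. Then $N_p$ is affine on $[-x,x]$, so $N_p(\log(1/\sigma))\ge K_0$. Also, every root $\alpha$ satisfies $|1/\sigma-\alpha|\ge\frac12\max(1/\sigma,|\alpha|)$. Hence $\log|p(1/\sigma)|\ge K_0-2D\log2>0$, contradicting Proposition 5.1(d).

Fix $j$ with $\gamma_j\ne0$, and consider the even function
$$\psi(y)=\log|\gamma_j|+N_{p/a_j}(y)+N_{p/a_j}(-y).$$
It satisfies $N_{\gamma_jG_j}-N_{a_j}=\psi+N_{1-p}-N_p$. Since $n_j\ge2$, the root found above is also a root of $p/a_j$. Thus $\psi$ has slope at least $1$ on $[x,\infty)$, and some $y\in[x,x+5\Lambda]$ has $|\psi(y)|>2\Lambda$.

At this point $N_p(y)\ge K_0-5D\Lambda>\Lambda$, so (8) gives $|N_{1-p}(y)-N_p(y)|\le\Lambda$. Therefore $|N_{\gamma_jG_j}(y)-N_{a_j}(y)|>\Lambda$. A second use of (8) gives $N_{a_j'}(y)\ge N_{a_j}(y)-\Lambda$. Both functions are $D$-Lipschitz, so
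$$N_{a_j'}(x)\ge N_{a_j}(x)-11D\Lambda .$$
The same argument applies at $-x$, and the inequality is trivial when $\gamma_j=0$. Summing with weights $n_j$ proves the lemma. $\square$

**Proof of the lower bound in Theorem 5.3(ii).** Suppose that $\|1-p_T\|\le\epsilon$ for some $\epsilon>0$. By (3) and Proposition 5.1(b), it suffices to show that $\log(1/\epsilon)\le C^T\log h$. Put $K=TD^2\log h$ and $x_1=D^{-1}\log(1/\epsilon)$. We may assume $x_1\ge x_0$.

**Step 1: the trajectory is bounded.** For $|x|\le x_1$, inequality (7) gives $N_{p_T}(x)\le\log2$. Lemma D.1 then forces
$$\Phi_t(x)<(T+1)K_0\qquad\text{for all }t\le T\text{ and }x\in[x_0,x_1]. \tag{9}$$
Taking $x=x_0$ and using the Lipschitz bound gives $N_{p_t}(0)\le O(K)$.

On the other hand, $a_j^t(1/\sigma)=1$ implies $\|a_j^t\|\ge\sigma^D$, so $N_{a_j^t}(0)\ge-O(K)$. By additivity, $|N_{a_j^t}(0)|=O(K)$. Inequality (7) now gives $\|a_j^t\|\le e^{O(K)}$ and $\|G_j^t\|\ge e^{-O(K)}\|1-p_t\|$. Since $\gamma_j^tG_j^t=a_j^{t+1}-a_j^t$, we obtain
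$$|\gamma_j^t|\,\|1-p_t\|\le e^{O(K)}. \tag{10}$$

**Step 2: round the schedule.** Let $\Gamma=\{0\}\cup\{h^k:k\in\mathbb Z,\ |k|\le2D\}$, and let $C_0$ be a large constant fixed in Step 4. Put $\delta_i=\exp(-TKC_0^i)$. There are $mT$ rates, so one of the intervals $(\delta_{i+1},\delta_i)$ with $0\le i\le mT$ contains none of the distances $\operatorname{dist}(\gamma_j^t,\Gamma)$. Set $\delta=\delta_i$.

Round each rate that lies within $\delta^{C_0}$ of $\Gamma$ to the nearest point of $\Gamma$, and leave the others unchanged. Hats denote the resulting schedule and its trajectory. Distinct points of $\Gamma$ are at least $h^{-2D}\ge\delta$ apart. Hence, for every $g\in\Gamma$, each $\hat\gamma_j^t$ either equals $g$ or differs from it by at least $\delta$.

**Step 3: follow the rounded trajectory.** We call the lowest and highest terms of a Laurent polynomial its *extreme* terms. For a set $J$ of groups, write $n_J=\sum_{j\in J}n_j$. This sum never equals $1$.

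As long as all $\tau_j\in\{0,1\}$ in (4), the state remains monomial. Its exponent changes from $w$ to $w(1-n_J)$, where $J=\{j:\tau_j=1\}$, so it stays nonzero.

Let $t_1$ be the first step, if any, at which some $\tau_j\notin\{0,1\}$. After this step, the extreme exponents of $\hat p$ are $w(1-n_J)$ and $w(1-n_{J'})$, where $J'=\{j:\tau_j\ne0\}$. They are distinct and nonzero; call them $\alpha<\beta$. The state then stays fixed until the next step $t_2$, if any, that has a nonzero rate.

We claim that the extreme exponents of $\hat p_{t_2+1}$ have opposite signs. Just before step $t_2$, let $d_j$ be the difference between the extreme exponents of $\hat a_j$. Then $\sum_jn_jd_j=\beta-\alpha$. Put
$$b=\max(\beta,0)-\alpha\ge\beta-\alpha>d_j .$$
Since $\beta\ne0$, the highest term of $1-\hat p$ is either $1$ or the highest term of $-\hat p$. By (1), the highest exponent of $\hat G_j$ exceeds that of $\hat a_j$ by $b-d_j>0$. For any updated group $j$, the new highest exponent of $\hat p$ is therefore at least
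$$\beta+n_j(b-d_j)\ge\beta+2b-(\beta-\alpha)=2\max(\beta,0)-\alpha>0 .$$
The symmetric argument, using $\alpha\ne0$, shows that the new lowest exponent is negative. This proves the claim.

Let $t_*=t_2+1$ if $t_2$ exists, and let $t_*=T$ otherwise. The calculations above also give the extreme coefficients. For $t\le t_*$, each extreme coefficient of $\hat p_t$ is, up to sign, a product of $O(1)$ nonzero factors. Each factor is one of the following: a power $\sigma^k$ with $|k|=O(D)$, a number $\tau_j$ or $1-\tau_j$ from step $t_1$, or a rate from step $t_2$. By Step 2, these coefficients have modulus at least $\delta^{C_1}$, where $C_1$ does not depend on $C_0$. Their exponents are nonzero, so $\|1-\hat p_t\|\ge\delta^{C_1}$.

**Step 4: compare the trajectories.** Let $\Delta_t=\max_j\|a_j^t-\hat a_j^t\|$. While $\Delta_t\le1$, Step 1 and submultiplicativity of the norm give
$$\|p_t-\hat p_t\|\le e^{O(K)}\Delta_t,\qquad\Delta_{t+1}\le e^{O(K)}\Big(\big(1+\max_j|\hat\gamma_j^t|\big)\Delta_t+\delta^{C_0}\Big).$$
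At steps $t<t_*$ other than $t_1$ and $t_2$, the rounded rates lie in $\Gamma$ and are at most $e^K$. At $t_1$ and $t_2$, inequality (10) bounds them by $e^{O(K)}\delta^{-C_1}$, provided that $\|p_t-\hat p_t\|\le\delta^{C_1}/2$.

Fix $C_0$ large enough in terms of $L$. Since $\delta\le e^{-TK}$, induction gives
$$\max\{\Delta_t,\|p_t-\hat p_t\|\}\le e^{O(TK)}\delta^{C_0-2C_1}\le\delta^{C_1}/2\qquad\text{for all }t\le t_* .$$

**Step 5: conclude.** If $t_2$ does not exist, then $t_*=T$ and $\epsilon\ge\delta^{C_1}/2$. Otherwise, $p_{t_*}$ has coefficients of modulus at least $\delta^{C_1}/2$ at a positive exponent and at a negative exponent. By (7),
$$\Phi_{t_*}(x_1)\ge x_1-C_1\log(1/\delta)-\Lambda ,$$
and (9) then bounds $x_1$. In both cases,
$$\log(1/\epsilon)=O\big(D\log(1/\delta)\big)=O\big(DTK\,C_0^{mT}\big)\le C^T\log h.\qquad\square$$

## E. Methods with Memory

**Proof of Theorem 5.5.** The reduction in Appendix B still applies, with $a_j^{t+1}$ an arbitrary element of $\operatorname{span}\{1,G_j^0,\dots,G_j^t\}$. In particular, Proposition 5.1(a)–(c) remain valid.

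**Sizes with a common divisor.** Suppose that $p_T$ avoids $(-\infty,0]$ on $\mathbb T$. Then its winding number is $0$, and no $a_j^T$ vanishes on $\mathbb T$. Writing $k_j$ for the winding number of $a_j^T$, we get $1+\sum_jn_jk_j=0$. This is impossible when the gcd exceeds one. The conclusion of Lemma 5.2 therefore holds, and the remaining proofs of Appendix C.1 apply unchanged.

**Sizes with gcd one.** We give all groups the same iterate until the last step, so they share one span. Suppose that $z^k$ lies in this span. We can then move to $a_j=r(1+sz^k)$ for any real $r$ and $s$, where
$$G_j=\sigma r^{L-1}z^{-1}(1+sz^{-k})^{L-1}-\sigma^2r^{2L-1}(1+sz^k)^L(1+sz^{-k})^{L-1}.$$
Visit these states for $r\in\{1,2\}$ and $2L$ distinct values of $s$. The two values of $r$ separate the two terms, and interpolation in $s$ extracts their linear coefficients. These are nonzero multiples of
$$z^{-1-k}\qquad\text{and}\qquad Lz^k+(L-1)z^{-k}.$$
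Thus $4L$ steps add $z^{-1-k}$ and $z^{-k}$ to the span. Starting from $k=0$, we obtain the exponents $-1,1,-2,2,\dots$ in turn.

Choose integers $k_j$ with $1+\sum_jn_jk_j=0$. After a number of steps bounded in terms of $L$, every $z^{k_j}$ is available. The last step sets $a_j=(\sigma z)^{k_j}$. Then $p=1$, and the loss is zero on every instance. $\square$
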